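# LadderATE: Optimal Differentially Private Confidence Intervals for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies report the average treatment effect (ATE) with a confidence interval (CI), often computed from confidential records using machine-learned nuisance functions. We determine how short such an interval can be under differential privacy when only error rates are known for the learner. Our framework, LadderATE, (i) privatizes the ATE by combining fits at several training sizes, (ii) privatizes the variance in the same way, and (iii) builds a CI from the two releases. It satisfies pure $\varepsilon$-differential privacy for every learner. If the product of the nuisance errors on $m$ records is at most $\rho(m)$ with probability $63/64$, the CI is valid in finite samples and has length
$$O\big(n^{-1/2}+(n\varepsilon)^{-1}+\rho(n\varepsilon)\big).$$
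We prove a matching lower bound, which also holds under $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon$. For consistent learners, we characterize exactly when a private estimator can be asymptotically equivalent to the efficient oracle. Both results extend to learners with smaller failure probabilities.

## 1 Introduction

A CI for the ATE is usually built from the augmented inverse probability weighting (AIPW) estimator. One learns the propensity score and the outcome regressions, and then averages a score whose bias is bounded by the product of their errors. Flexible learners can therefore support efficient inference.

When the records are sensitive, the interval should also satisfy differential privacy (DP). The difficulty is that each record is used twice. As a term in the average, it moves the estimate by $O(1/n)$. As a training point, it can change the fitted functions arbitrarily.

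Schröder, Hartenstein and Feuerriegel (2025) address this problem with PrivATE. Their Theorem 4.6 asserts $(\varepsilon,\delta)$-DP and asymptotic coverage for an interval whose length has order
$$n^{-1/2}+\sqrt{\ln n\,\ln(1/\delta)}\,/(n\varepsilon).$$
Their analysis treats the effect of training as negligible. We show that this effect has an unavoidable cost for general learners, and we determine that cost up to constants.

**Main contributions:**

1. We construct a CI with pure DP for arbitrary learners, finite-sample coverage, and no logarithmic factor in its length (Theorem 4.6). At a fixed budget it has the efficient length under the usual polynomial rate conditions, without knowledge of the rates (Corollary 4.7).
2. We prove a matching lower bound and find the exact condition under which privacy is asymptotically free (Theorem 4.8 and Corollary 4.9).
3. We show that the PrivATE interval, as stated, is not private (Proposition 3.3).

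## 2 Related work

**Private ATE estimation and CIs:** Lee et al. (2019), Ohnishi and Awan (2024), and Stewardson et al. (2026) train a private propensity model. Guha and Reiter (2025) aggregate estimates computed on separate blocks, for binary outcomes. Kormos and van der Vaart (2026) study doubly robust inference under local privacy, which is a different model.

The closest work besides PrivATE is Lebeda et al. (2025). They train arbitrary learners on $K$ folds, average the predictions on held-out records, and add noise for a sensitivity of order $1/K$. We adopt their idea of training on small folds and evaluating on many records. Our aggregation avoids the $1/K$ noise.

**Privatizing black-box statistics:** Sample-and-aggregate is due to Nissim et al. (2007). Smith (2011) used it to obtain efficient private estimators from asymptotically normal statistics with small bias.

Our depth function builds on the inverse sensitivity mechanism (Asi and Duchi, 2020) and the shifted inverse mechanism (Fang et al., 2022; Linder et al., 2025). Training on unions of cells, which buys larger training sets with exponentially more fits, comes from Steinke and Steinke (2026); see also Brown et al. (2026). Coarse-to-fine refinement is familiar from private mean estimation (Biswas et al., 2020). What we add is a single depth function that charges the two uses of a record separately and combines several training sizes.

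**Lower bounds:** Without privacy, the product of nuisance errors is optimal when only error rates are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). We use the random-sign perturbations of that literature, which go back to Robins et al. (2009) for this functional. We combine them with the standard coupling argument for DP (Barber and Duchi, 2014; Acharya et al., 2021). The lower bounds of Steinke and Steinke and of Brown et al. concern the number of calls to a black box. Ours allows unlimited computation and full knowledge of the learner.

**Research gap:** We know of no earlier work that determines the optimal length of a private CI for the ATE with general learners.

## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for the $L^2(P)$ norm, $\Phi$ for the standard normal distribution function, and $|\mathrm{CI}|$ for the length of an interval. We fix $\alpha,\kappa\in(0,1/4]$. Constants $C,c>0$ depend only on these two numbers.

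**Setting:** The dataset $D$ consists of $n=2N$ i.i.d. records $Z_i=(X_i,A_i,Y_i)\sim P$, with $A\in\{0,1\}$ and $Y\in[0,1]$. If the sample size is odd, we discard one record. The nuisance is $\eta=(\pi,\mu_0,\mu_1)$, where
$$\pi(x)=P(A=1\mid X=x)\in[\kappa,1-\kappa],\qquad \mu_k(x)=\mathbb E[Y\mid X=x,A=k].$$
Under consistency and unconfoundedness, the ATE is $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$. The AIPW score is
$$\Gamma_\eta(Z)=\mu_1(X)-\mu_0(X)+\frac{A(Y-\mu_1(X))}{\pi(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-\pi(X)}.$$

**Objective:** Our benchmark is the oracle $\bar\tau=n^{-1}\sum_i\Gamma_\eta(Z_i)$. It attains the semiparametric efficiency bound $\sigma^2=\operatorname{Var}\Gamma_\eta(Z)$.

### 3.1 Differential privacy

**Definition 3.1** (Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$$
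for all events $E$ and all datasets $D,D'$ differing in one record. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

We assume $1/n\le\varepsilon\le1$. With a larger budget, one can run our method at $\varepsilon=1$.

### 3.2 Problem statement

A *learner* $\mathcal L$ is any measurable, possibly randomized map from samples to triples $\hat\eta=(\hat\pi,\hat\mu_0,\hat\mu_1)$. We clip $\hat\pi$ to $[\kappa,1-\kappa]$ and $\hat\mu_k$ to $[0,1]$. The errors of a fit are
$$e_\pi=\|\hat\pi-\pi\|,\qquad e_\mu=\max_k\|\hat\mu_k-\mu_k\|.$$

Accuracy is described by public *envelopes* $\rho,r:(0,\infty)\to[0,1]$ with $\rho\le r^2$. We require that both are nonincreasing and that $m\rho(m)$ and $mr(m)$ are nondecreasing. An integer $1\le g\le1/\varepsilon$ describes reliability.

**Definition 3.2.** The class $\mathcal P(\mathcal L)$ contains the distributions $P$ for which, for every $m$, a fit on $m$ i.i.d. records satisfies
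$$e_\pi e_\mu\le\rho(m)\quad\text{and}\quad\max\{e_\pi,e_\mu\}\le r(m)\tag{1}$$
with probability at least $1-4^{-g-2}$.

The basic case is $g=1$, where this probability is $63/64$. The choice $r\equiv1$ leaves only the condition on the product.

We seek an interval that is private on all datasets and covers $\tau$ with probability at least $1-\alpha$ under every $P\in\mathcal P(\mathcal L)$. The existing construction does not meet the first requirement.

**Proposition 3.3.** For $n\ge4$, the interval in Theorem 4.6 of Schröder et al. (2025) can fail to be $(\varepsilon,\delta)$-DP for every finite $\varepsilon$ and every $\delta<1/2$, even with exact nuisances.

This particular leak can be repaired by using a public sensitivity bound. The cost of training, established in Theorem 4.8, applies to every mechanism. All proofs are in Supplement B.

## 4 The LadderATE framework

### 4.1 Overview

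The framework has three steps.

① **ATE privatization.** We fit the nuisances on a ladder of partitions, doubling the number of blocks at each level. Levels with few blocks are accurate, and levels with many blocks are hard for a few records to influence. One exponential mechanism uses all levels (Theorem 4.4).

② **Variance privatization.** The same mechanism, applied to the squared score, gives an upper confidence bound for $\sigma^2$ (Theorem 4.5).

③ **Interval construction.** We combine the two releases using only public quantities (Theorem 4.6).

The results are expressed through
$$m_*=ng\varepsilon,\qquad \Delta=\frac1{n\varepsilon}+\rho(m_*)+r(m_*)\sqrt{\frac gn}.$$
We set
$$\gamma=\min\{\alpha/8,\ (\sqrt n\,\Delta)^{1/2}\},\qquad t=\ln(40/\gamma)\ge7.$$

### 4.2 Mathematical preliminaries

For $p\in\{1,2\}$, let $f_\eta=(\kappa\Gamma_\eta)^p$. Put $v=4r/\kappa$. Let $B=2\rho$ if $p=1$, and $B=v$ if $p=2$. The following bounds are the standard ones behind double robustness (Chernozhukov et al., 2018).

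**Lemma 4.1.** Every fit satisfies $|f_{\hat\eta}|\le1$, and so does the true nuisance. If (1) holds, then
$$|P(f_{\hat\eta}-f_\eta)|\le B(m),\qquad \|f_{\hat\eta}-f_\eta\|\le v(m).$$

For $S\subseteq[N]=\{1,\dots,N\}$, let $\hat\eta_S$ be fitted on $(Z_i)_{i\in S}$ and $\hat\eta'_S$ on $(Z_{N+i})_{i\in S}$. Different fits use independent seeds. Define
$$T_S=\frac1n\sum_{i=1}^N\big[f_{\hat\eta'_S}(Z_i)+f_{\hat\eta_S}(Z_{N+i})\big],\qquad \bar T=\frac1n\sum_{i=1}^nf_\eta(Z_i).$$
Every $T_S$ averages over all $n$ records, so all of them approximate the same oracle average $\bar T$. If $i\notin S$, changing $Z_i$ or $Z_{N+i}$ moves $T_S$ by at most $2/n$.

### 4.3 Framework

#### ① Differentially private ATE estimation

**Levels.** For $j\ge0$, define
$$K_j=24\cdot2^j\Big\lceil\frac t{g\varepsilon}\Big\rceil,\qquad q_j=\frac{gK_j}2,\qquad \nu_j=\frac n{8K_j},\qquad x_j=2g+j+t,$$
$$w_j=B(\nu_j)+2v(\nu_j)\sqrt{\frac{x_j}n}+\frac{4q_j}n.$$
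The envelope conditions and the inequality $x_{j+1}\le2x_j$ give
$$w_j\le w_{j+1}\le3w_j.\tag{2}$$
Call level $j$ *active* if $j\le\lceil\log_2\ln n\rceil$ and $w_j<1/2$.

**Training sets.** At an active level, $gK_j<n/4$. We can therefore fix $K_j$ disjoint *blocks* in $[N]$, each consisting of $2g-1$ disjoint *cells* of size $\lfloor N/((2g-1)K_j)\rfloor\ge1$. Let $\mathcal S_j$ contain all unions of $g$ cells from a single block. Each such union has at least $\nu_j$ elements.

**Depth.** For integers $0\le s\le q_j$, put
$$U_j(s)=\min_{|R|\le q_j-s}\ \max_{S\in\mathcal S_j:\,S\cap R=\emptyset}T_S+\frac{2s}n+2w_j,$$
$$L_j(s)=\max_{|R|\le q_j-s}\ \min_{S\in\mathcal S_j:\,S\cap R=\emptyset}T_S-\frac{2s}n-2w_j,$$
where $R\subseteq[N]$. The inner families are nonempty, because meeting every member of $\mathcal S_j$ requires $gK_j>q_j$ indices.

Let $I_j(s)=[L_j(s),U_j(s)]$, which may be empty, and let $I_j(s)=\mathbb R$ for $s>q_j$. Define
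$$d_D(\theta)=\min\{s\ge0:\ \theta\in I_j(s)\text{ for all active }j\}.$$
If no level is active, then $d_D\equiv0$.

**Lemma 4.2.** For fixed seeds and datasets differing in one record, $|d_D(\theta)-d_{D'}(\theta)|\le1$ for all $\theta$.

**Lemma 4.3.** Let $P\in\mathcal P(\mathcal L)$. With probability at least $1-9e^{-t}$, for all $\theta$ and all active $j$,
$$|\theta-\bar T|\le w_0\ \Rightarrow\ d_D(\theta)=0,\qquad |\theta-\bar T|>4w_j\ \Rightarrow\ d_D(\theta)>q_j/2.$$

**Release.** For each $p\in\{1,2\}$, draw $\hat\theta_p$ from the density on $[-1,1]$ proportional to $\exp(-\varepsilon d_D(\theta)/4)$. Let $W_p=4w_0$ be the corresponding public radius. Our estimate is $\hat\tau_{\rm DP}=\hat\theta_1/\kappa$.

**Theorem 4.4 (ATE privatization).** For every learner, each $\hat\theta_p$ is $(\varepsilon/2)$-DP. Under every $P\in\mathcal P(\mathcal L)$,
$$\Pr(|\hat\theta_p-\bar T|>W_p)\le\gamma.$$
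Moreover, $W_1\le Ct^{3/2}\Delta$ and $W_2\le Ct^{3/2}\sqrt n\,\Delta$.

**Remark:** For $g=1$, the training sets are the blocks, and $U_j(s)$ and $L_j(s)$ are shifted order statistics. The method then needs $O(\varepsilon^{-1}\ln^2n)$ fits and samples from an explicit piecewise constant density. For general $g$, the number of fits is exponential in $g$.

#### ② Differentially private variance estimation

Let $\xi=W_2+2W_1+3\sqrt{2t/n}$, and define
$$\hat\sigma^2_{\rm DP}=\kappa^{-2}\min\big\{1,\ \max\{0,\ \hat\theta_2-\hat\theta_1^2+\xi\}\big\}.$$

**Theorem 4.5 (Variance privatization).** The pair $(\hat\tau_{\rm DP},\hat\sigma_{\rm DP})$ is $\varepsilon$-DP. Under every $P\in\mathcal P(\mathcal L)$, with probability at least $1-3\gamma$,
$$|\hat\tau_{\rm DP}-\bar\tau|\le W_1/\kappa\quad\text{and}\quad\sigma^2\le\hat\sigma_{\rm DP}^2\le\sigma^2+2\xi/\kappa^2.$$

#### ③ Constructing the CI

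In asymptotic statements, everything except $\alpha$ and $\kappa$ may vary with $n$. Call an estimator $\hat\tau$ *oracle equivalent* if $\sqrt n(\hat\tau-\bar\tau)\to0$ in probability, uniformly over $\mathcal P(\mathcal L)$.

**Theorem 4.6 (Main theorem).** Define
$$\mathrm{CI}_{\rm DP}=\left[\hat\tau_{\rm DP}\pm\left(\Phi^{-1}\Big(1-\frac{\alpha-4\gamma}2\Big)\frac{\hat\sigma_{\rm DP}}{\sqrt n}+\frac{W_1}\kappa+\frac2{\kappa n\gamma}\right)\right].$$
For every learner $\mathcal L$, the following hold.

1. **Privacy.** The interval is $\varepsilon$-DP, whether or not the envelopes are correct.
2. **Validity.** For every $n$ and every $P\in\mathcal P(\mathcal L)$, $\Pr(\tau\in\mathrm{CI}_{\rm DP})\ge1-\alpha$.
3. **Length.** On every dataset, $|\mathrm{CI}_{\rm DP}|\le C(n^{-1/2}+\Delta)$. In particular, for $g=1$,
$$|\mathrm{CI}_{\rm DP}|\le C\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}+\rho(n\varepsilon)\Big).$$
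4. **Efficiency.** If $\sqrt n\,\Delta\to0$, then $\hat\tau_{\rm DP}$ is oracle equivalent, and $\sqrt n\,|\mathrm{CI}_{\rm DP}|-2\Phi^{-1}(1-\alpha/2)\sigma\to0$ in probability, uniformly over $\mathcal P(\mathcal L)$.

For asymptotic inference at a fixed budget, one choice of envelopes works for all sufficiently fast polynomial rates.

**Corollary 4.7 (Unknown rates).** Use
$$g=1,\qquad r(m)=1/\ln(e^4+m),\qquad \rho(m)=r(m)^2\min\{1,m^{-1/2}\}.$$
Fix $\varepsilon$, $\mathcal L$ and $P$ with $\sigma>0$. Suppose that $e_\pi=O_P(m^{-\beta_\pi})$ and $e_\mu=O_P(m^{-\beta_\mu})$ for unknown $\beta_\pi,\beta_\mu>0$ with $\beta_\pi+\beta_\mu>1/2$. Then $\sqrt n(\hat\tau_{\rm DP}-\tau)\Rightarrow\mathcal N(0,\sigma^2)$, the coverage tends to $1-\alpha$, and $\sqrt n\,|\mathrm{CI}_{\rm DP}|\to2\Phi^{-1}(1-\alpha/2)\sigma$ in probability.

### 4.4 Optimality

**Theorem 4.8 (Lower bound).** There are a fixed learner $\mathcal L^*$, for covariates in $[-1,3]$ and binary outcomes, and a fixed distribution $P_0$ on which $\mathcal L^*$ makes no error, such that the following hold for all admissible $n,\varepsilon,g,\rho,r$ and all $\delta\le\varepsilon$.

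1. Every $(\varepsilon,\delta)$-DP interval with coverage at least $1-\alpha$ on $\mathcal P(\mathcal L^*)$ satisfies
$$\mathbb E_{P_0}|\mathrm{CI}|\ge c\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}+\rho(m_*)\Big).$$
2. If $r(m_*)\to0$ and some $(\varepsilon,\delta)$-DP estimator is oracle equivalent on $\mathcal P(\mathcal L^*)$, then
$$\sqrt n\,\varepsilon\to\infty\quad\text{and}\quad\sqrt n\,\rho(m_*)\to0.\tag{3}$$

The two theorems match whenever
$$r(m_*)\sqrt{(g-1)/n}\le\rho(m_*).\tag{4}$$
This condition is automatic for $g=1$. It also holds if $\rho$ is the product and $r$ the maximum of two individual error bounds, each at least the parametric deviation $\sqrt{g/m}$ at $m=m_*$. Under (4),
$$\Delta\le(n\varepsilon)^{-1}+2\rho(m_*)+r(m_*)/\sqrt n,$$
which gives the following.

**Corollary 4.9.** Assume (4). In the worst case over learners, the minimax expected length of a valid private CI has order
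$$\frac1{\sqrt n}+\frac1{n\varepsilon}+\rho(ng\varepsilon),$$
for every $0\le\delta\le\varepsilon$. If also $r(m_*)\to0$, a private oracle equivalent estimator exists for every learner if and only if (3) holds.

## 5 Comparison of guarantees

We report no numerical experiments and instead compare rates. Take $g=1$, $\rho(m)=\min\{1,m^{-\beta}\}$ and $r=\sqrt\rho$, with $1/2<\beta\le1$.

**Baselines:** The first three rows below are our own order-of-magnitude evaluations of earlier approaches under this guarantee, ignoring logarithms. They are neither theorems quoted from those papers nor lower bounds for those methods.

| Approach | Error beyond $n^{-1/2}$ |
|---|---|
| Averaged predictions (Lebeda et al.) | $\min_K\{(K\varepsilon)^{-1}+(K/n)^\beta\}\asymp(n\varepsilon)^{-\beta/(1+\beta)}$ |
| Black-box wrapper around the whole estimator (Nissim et al.; Steinke and Steinke) | $(n\varepsilon)^{-1/2}$ |
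| Winsorized mean of block estimates (Smith) | $\min_K\{(\varepsilon\sqrt{nK})^{-1}+(K/n)^\beta\}\asymp(n\varepsilon)^{-2\beta/(1+2\beta)}$ |
| **LadderATE (Theorem 4.6)** | $(n\varepsilon)^{-\beta}$ |
| **Lower bound (Theorem 4.8)** | $(n\varepsilon)^{-\beta}$ |

**Varying the budget:** In this setting, oracle equivalence is achievable for all learners exactly when $\varepsilon\gg n^{-1+1/(2\beta)}$.

For example, let $\beta=2/3$ and $\varepsilon=n^{-2/5}$. Every valid private interval for $\mathcal L^*$ has expected length at least $cn^{-2/5}$ at $P_0$. The PrivATE formula with $\delta=n^{-2}$ would give length $O(n^{-1/2})$. Hence no private mechanism can combine that length with uniform coverage for all learners.

**Reliable learners:** Suppose that both errors are $O(m^{-\beta/2}+\sqrt{x/m})$ with probability $1-e^{-x}$, for every $x\ge1$. Taking $g=\lfloor1/\varepsilon\rfloor$ gives length $O(n^{-1/2}+(n\varepsilon)^{-1})$, and efficiency whenever $\varepsilon\gg n^{-1/2}$. For such learners, the ATE can be estimated privately at the same rate as a bounded mean.

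## 6 Discussion

**Impact and limitations:** The privacy guarantee requires no analysis of the learner. Finite-sample coverage does require a known overlap bound and correct envelopes. Our constants are conservative, so the interval may be wide at moderate sample sizes. The lower bound uses a specially constructed learner, and particular models with more structure may allow shorter intervals.

**Conclusion:** When a learner is known only through its error rates, privacy reduces its effective training size from $n$ to $ng\varepsilon$ and adds the usual $1/(n\varepsilon)$ term. The sampling error remains that of all $n$ records.

## A Background

### A.1 Differential privacy

If a score $d_D$ changes by at most one between neighboring datasets, sampling with density proportional to $e^{-\varepsilon d_D/4}$ is $(\varepsilon/2)$-DP (McSherry and Talwar, 2007). Pure DP budgets add under composition. Post-processing and mixing over data-independent seeds preserve DP.

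For an $(\varepsilon,\delta)$-DP mechanism, the output laws on neighboring datasets have total variation distance at most $1-e^{-\varepsilon}+\delta$. If $\delta\le\varepsilon$, the triangle inequality gives
$$\mathrm{TV}(\mathcal M(D),\mathcal M(D'))\le2\varepsilon\,d_H(D,D'),\tag{5}$$
where $d_H$ is the Hamming distance.

### A.2 Probability inequalities

Let $V_1,\dots,V_k$ be i.i.d. and centered, with $|V_i|\le M$, variance $s^2$, and average $\bar V$. Bernstein's inequality gives
$$\Pr\Big(|\bar V|>s\sqrt{2x/k}+\frac{2Mx}{3k}\Big)\le2e^{-x}.\tag{6}$$

Goldstein (2010) proves that the Wasserstein-1 distance between $\sqrt k\,\bar V/s$ and a standard normal variable $G$ is at most $\mathbb E|V_1|^3/(s^3\sqrt k)$. Since $\mathbb E|V_1|^3\le Ms^2$, there is a coupling with
$$\mathbb E\,|\bar V-sG/\sqrt k|\le M/k.\tag{7}$$
This also holds trivially when $s=0$.

## B Proofs

### B.1 Proofs of the supporting results

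#### Proof of Proposition 3.3

The length of the PrivATE interval determines the quantity
$$\hat V=\max\{0,\hat\sigma^2+\text{Gaussian noise}\}+c_n\sup_z|\Gamma_{\hat\eta}(z)-\hat\tau|^2.$$
Here $c_n>0$ is public, and $\hat\tau,\hat\sigma^2$ are the empirical mean and variance of the scores. The noise is centered, with scale proportional to $\sup_z|(\Gamma_{\hat\eta}(z)-\hat\tau)^2-\hat\sigma^2|$.

Let $X$ be constant and let $A,Y$ be independent fair coins. The exact nuisances all equal $1/2$, so $\Gamma=(2A-1)(2Y-1)$.

Let every record of $D$ have $A=Y=1$. Then $\hat\tau=1$ and $\hat\sigma^2=0$, so $\hat V=4c_n$ with probability $1/2$.

Obtain $D'$ by changing one outcome to zero. Now $\hat\tau=1-2/n$, the noise scale is still positive, and the only atom of $\hat V$ is at $(2-2/n)^2c_n$. Thus $\hat V=4c_n$ has probability zero under $D'$. Definition 3.1 forces $\delta\ge1/2$. ∎

#### Proof of Lemma 4.1

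When $A=1$,
$$\Gamma_{\hat\eta}=Y/\hat\pi-(1/\hat\pi-1)\hat\mu_1-\hat\mu_0\in[-1/\hat\pi,1/\hat\pi].$$
The case $A=0$ is symmetric, so $|\kappa\Gamma_{\hat\eta}|\le1$. The same argument applies to $\eta$.

Conditioning on $X$ gives
$$P(\Gamma_{\hat\eta}-\Gamma_\eta)=P\Big[(\hat\pi-\pi)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big)\Big].$$
By Cauchy–Schwarz, its absolute value is at most $2e_\pi e_\mu/\kappa$. This proves the bias bound for $p=1$.

When $A=1$, we also have
$$\Gamma_{\hat\eta}-\Gamma_\eta=(\hat\mu_1-\mu_1)(1-1/\hat\pi)-(\hat\mu_0-\mu_0)+(Y-\mu_1)(1/\hat\pi-1/\pi).$$
Together with the symmetric identity for $A=0$, this yields
$$\kappa|\Gamma_{\hat\eta}-\Gamma_\eta|\le|\hat\mu_1-\mu_1|+|\hat\mu_0-\mu_0|+|\hat\pi-\pi|/\kappa.$$
The norm of the right side is at most $2r(m)/\kappa$. Squaring is 2-Lipschitz on $[-1,1]$, so the norm bound holds for both values of $p$. It implies the bias bound for $p=2$. ∎

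#### Proof of Lemma 4.2

Suppose the datasets differ at $Z_i$ or $Z_{N+i}$. We claim that
$$I_j(s;D')\subseteq I_j(s+1;D).$$
This is immediate if $s+1>q_j$.

Otherwise, let $R$ attain the minimum in $U_j(s+1;D)$. Then $R\cup\{i\}$ is admissible in $U_j(s;D')$. Every $S$ avoiding this set satisfies $T_S(D')\le T_S(D)+2/n$. Therefore
$$U_j(s;D')\le\max_{S\cap R=\emptyset}T_S(D)+\frac{2(s+1)}n+2w_j=U_j(s+1;D).$$
The lower endpoint is symmetric, which proves the claim.

The active levels do not depend on the data, so $d_D\le d_{D'}+1$. Exchanging the datasets completes the proof. ∎

#### Proof of Lemma 4.3

Fix an active level $j$. A block has $\binom{2g-1}g\le4^{g-1}$ training sets, with two fits for each. We consider two ways for a block to fail.

*Training failures.* A block has a training failure if one of its fits violates (1). This has probability at most $2\cdot4^{g-1}4^{-g-2}=1/32$, independently across blocks. The probability that at least $K_j/8$ blocks have such a failure is at most
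$$\binom{K_j}{K_j/8}32^{-K_j/8}\le(e/4)^{K_j/8}\le e^{-K_j/24}\le e^{-2^jt}.$$

*Evaluation failures.* A block has an evaluation failure if one of its fits satisfies (1), but the average of $f_{\hat\eta}-f_\eta$ over the opposite half exceeds $w_j$ in absolute value.

Condition on such a fit, which is independent of the opposite half. Its training size is at least $\nu_j$. By Lemma 4.1 and (6) with $M=4$, except with probability $2e^{-x_j}$, the absolute average is at most
$$B(\nu_j)+2v(\nu_j)\sqrt{x_j/n}+6x_j/n\le w_j.$$
The last inequality uses $q_j\ge12\cdot2^jgt\ge3x_j$.

A block therefore has an evaluation failure with probability at most $4^ge^{-x_j}$. These events may be dependent across blocks. By Markov's inequality, at least $K_j/8$ of them occur with probability at most $8\cdot4^ge^{-x_j}$.

*All levels together.* We have
$$\sum_{j\ge0}\big(e^{-2^jt}+8\cdot4^ge^{-2g-j-t}\big)\le2e^{-t}+7e^{-t}.$$
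Outside an event of this probability, at most $K_j/4$ blocks fail at each active level. Call the other blocks *good*. Every training set in a good block satisfies $|T_S-\bar T|\le w_j$.

*Points near $\bar T$.* A set $R$ with $|R|\le q_j$ has $g$ or more elements in at most $K_j/2$ blocks. Some good block therefore contains at most $g-1$ elements of $R$, so at least $g$ of its cells avoid $R$. It follows that
$$U_j(0)\ge\bar T+w_j,\qquad L_j(0)\le\bar T-w_j.$$
Since $w_j\ge w_0$, the first implication holds.

*Points far from $\bar T$.* Form $R_0$ by choosing one index from each of $g$ cells in every failed block. It meets all training sets of those blocks, and $|R_0|\le gK_j/4=q_j/2$. For $s\le q_j/2$, the set $R_0$ is admissible, so
$$U_j(s)\le\bar T+w_j+q_j/n+2w_j\le\bar T+4w_j.$$
Likewise $L_j(s)\ge\bar T-4w_j$. This proves the second implication. ∎

### B.2 Proofs of the main theorems

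#### Proof of Theorem 4.4

*Privacy.* Apply Lemma 4.2 and Supplement A.1, conditionally on the seeds.

*Accuracy.* If $w_0\ge1/2$, then $W_p\ge2$ and there is nothing to prove. Otherwise, the active levels are $0,\dots,J$ for some $J$. Work on the event of Lemma 4.3. Since $\bar T\in[-1,1]$, the normalizing integral of $e^{-\varepsilon d_D/4}$ is at least $w_0$.

We have $\varepsilon q_j/8\ge2^jt\ge(j+1)t$. By (2), for $j\le J$, the shell $4w_j<|\theta-\bar T|\le4w_{j+1}$ has unnormalized mass at most
$$8w_{j+1}e^{-\varepsilon q_j/8}\le8w_0(3e^{-t})^{j+1}.$$
These masses sum to at most $25w_0e^{-t}$.

If $w_{J+1}\ge1/2$, no point of $[-1,1]$ lies beyond the last shell. Otherwise $2^J\ge\ln n$, and the remaining mass is at most
$$2e^{-t\ln n}\le2e^{-t}/n\le w_0e^{-t}.$$
Here we used $t\ge2$ and $\ln n\ge2$, the latter because $n>4K_0$.

Including the exceptional event of Lemma 4.3, the failure probability is at most $(25+1+9)e^{-t}\le\gamma$.

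*Size of the radii.* Since $K_0\le32t/(g\varepsilon)$, we have
$$\nu_0\ge\frac{m_*}{256t},\qquad \frac{q_0}n\le\frac{16t}{n\varepsilon}.$$
The envelope conditions give $\rho(\nu_0)\le256t\rho(m_*)$ and $r(\nu_0)\le256t\,r(m_*)$. Also $x_0\le3gt$. Substitution yields
$$W_1\le Ct^{3/2}\Delta,\qquad W_2\le Ct^{3/2}(r(m_*)+\Delta).$$
Finally, $r(m_*)\le\sqrt n\,\Delta$. ∎

#### Proof of Theorem 4.5

Privacy follows from composition and post-processing.

Write $\theta_p=\mathbb E(\kappa\Gamma_\eta)^p$, so that $\kappa^2\sigma^2=\theta_2-\theta_1^2\in[0,1]$. By Hoeffding's inequality, each oracle average $\bar T$ is within $\sqrt{2t/n}$ of its mean $\theta_p$, except with probability $2e^{-t}$.

Combine these two events with the two events of Theorem 4.4. With probability at least $1-2\gamma-4e^{-t}\ge1-3\gamma$, we have $|\hat\tau_{\rm DP}-\bar\tau|\le W_1/\kappa$ and
$$|\hat\theta_2-\hat\theta_1^2-\kappa^2\sigma^2|\le|\hat\theta_2-\theta_2|+2|\hat\theta_1-\theta_1|\le\xi.$$
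Adding $\xi$ and clipping to $[0,1]$ gives the variance bounds. ∎

#### Proof of Theorem 4.6

*Privacy.* The interval is a function of $(\hat\tau_{\rm DP},\hat\sigma_{\rm DP})$ and public numbers.

*Validity.* Let $z=\Phi^{-1}(1-(\alpha-4\gamma)/2)$. Apply (7) to $\Gamma_\eta-\tau$ with $M=2/\kappa$. Markov's inequality gives
$$\Pr\Big(|\bar\tau-\tau|>\frac{z\sigma}{\sqrt n}+\frac2{\kappa n\gamma}\Big)\le(\alpha-4\gamma)+\gamma.$$
Outside this event, and on the event of Theorem 4.5, the interval covers $\tau$. The total failure probability is at most $\alpha$.

*Length.* Put $u=\sqrt n\,\Delta$, so that $u\ge n^{-1/2}$. We have
$$z\le\Phi^{-1}(1-\alpha/4),\qquad\hat\sigma_{\rm DP}\le1/\kappa,\qquad\frac1{n\gamma}\le Cn^{-3/4}.$$
If $u\ge(\alpha/8)^2$, then $t=\ln(320/\alpha)$. Otherwise, $t^{3/2}u=u\ln^{3/2}(40/\sqrt u)$ is bounded. In both cases,
$$\sqrt n\,W_1\le Ct^{3/2}u\le C(1+u),$$
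which proves the length bound. For $g=1$, the last term of $\Delta$ is at most $n^{-1/2}$.

*Efficiency.* If $u\to0$, then $\gamma\to0$ and $t^{3/2}u\to0$. Both $\sqrt n\,W_1$ and $\xi$ are at most $Ct^{3/2}u$, so both tend to zero. Moreover, $z\to\Phi^{-1}(1-\alpha/2)$ and $1/(\sqrt n\gamma)\to0$. The claims follow from Theorem 4.5, whose bounds are uniform in $P$. ∎

#### Proof of Corollary 4.7

The stated envelopes are admissible: since $\ln(e^4+m)\ge4$, the function $\sqrt m\,r(m)^2$ is nondecreasing. For fixed $\varepsilon$, they give $\sqrt n\,\Delta\to0$.

The assumed rates imply (1) with probability at least $63/64$ for all sufficiently large $m$. The preceding proofs use (1) only at training sizes of active levels. These sizes are at least $n/(16K_0\ln n)$, which tends to infinity because $K_0=O(\ln n)$. The conclusions of Theorem 4.6(4) therefore hold at $P$. The central limit theorem for $\bar\tau$ and Slutsky's theorem finish the proof. ∎

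#### Proof of Theorem 4.8

We construct distributions in which rare records reveal the nuisances. The learner can use these records, but they are too few to affect a private output substantially.

**Step 1: The learner.** Let $\eta^\circ$ have $\pi=\mu_0=\mu_1=1/2$ everywhere, except that $\mu_1(-1)=1$.

Let $\Omega$ be the countable set of triples $\omega=(a,b,\varsigma)$ of the following form. The numbers $a,b\in[0,1/2]$ are rational. For some $M$, the function $\varsigma:[0,1)\to\{\pm1\}$ takes a sign $\varsigma_l$ on the left half of each bin $[(l-1)/M,l/M)$, and the opposite sign on its right half.

Let $\eta^\omega$ agree with $\eta^\circ$ outside $[0,1)$. On $[0,1)$, set
$$\pi=\frac{1+a\varsigma}2,\qquad\mu_0=\frac12,\qquad\mu_1=\frac12+\frac{b\varsigma}{2(1+a\varsigma)}.$$
Then $\pi\in[1/4,3/4]$ and $\mu_1\in[0,1]$.

Assign each $\omega$ a distinct point of $[2,3]$, called its *key*. The learner $\mathcal L^*$ returns $\eta^\omega$ if the first key among its covariates belongs to $\omega$. If it sees no key, it returns $\eta^\circ$.

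For $0\le h\le1/8$, let $P_h$ have nuisance $\eta^\circ$, with $X=-1$ with probability $1/2+h$ and $X$ uniform on $[0,1)$ otherwise. The learner is exact on $P_h$, so $P_h\in\mathcal P(\mathcal L^*)$. Also $\tau(P_h)=1/4+h/2$. This defines $P_0$.

**Step 2: Reduction.** Consider a mixture of sampling laws $P^n$, with all $P\in\mathcal P(\mathcal L^*)$ having the same ATE $\tau'$. Suppose that the laws of the interval under this mixture and under $P_0^n$ are within $1/4$ in total variation.

Under $P_0$, the interval then contains both $1/4$ and $\tau'$ with probability at least $1-2\alpha-1/4\ge1/4$. Hence
$$\mathbb E_{P_0}|\mathrm{CI}|\ge|\tau'-1/4|/4.\tag{8}$$

**Step 3: The first two terms.** We have $\mathrm{KL}(P_h\|P_0)\le4h^2$. Pinsker's inequality gives $\mathrm{TV}(P_h^n,P_0^n)\le h\sqrt{2n}$, which is below $1/4$ for $h=1/(8\sqrt n)$.

We also have $\mathrm{TV}(P_h,P_0)=h$. Couple the datasets record by record. By (5), the output laws are within $2\varepsilon nh$, which equals $1/4$ for $h=1/(8n\varepsilon)$.

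Applying (8) in both cases gives
$$\mathbb E_{P_0}|\mathrm{CI}|\ge\frac1{64}\max\Big\{\frac1{\sqrt n},\frac1{n\varepsilon}\Big\}.$$

**Step 4: Alternatives for the nuisance term.** Write $\rho=r_\pi r_\mu$ with nonincreasing $r_\pi,r_\mu\le r$. The choice $r_\pi=r_\mu=\sqrt\rho$ is always available. The argument works for any such factorization, so it also covers separately prescribed rates.

Choose rational numbers
$$a\in[\tfrac14,\tfrac12]\,r_\pi(70m_*),\qquad b\in[\tfrac14,\tfrac12]\,r_\mu(70m_*).$$
Take $M=n^2$, and draw the signs $\varsigma_l$ independently and uniformly. Put $\lambda=1/(16n\varepsilon)$.

Let $Q_\omega$ have nuisance $\eta^\omega$ and the covariate law of $P_0$. Obtain $P_\omega$ from $Q_\omega$ by moving covariate mass $\lambda$ from the uniform component to the key of $\omega$, keeping the nuisance $\eta^\omega$. Then $\mathrm{TV}(P_\omega,Q_\omega)=\lambda$.

We check that $P_\omega\in\mathcal P(\mathcal L^*)$.

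- If $m<70m_*$, the learner is either exact or returns $\eta^\circ$. In both cases, $e_\pi\le a/2\le r_\pi(m)$ and $e_\mu\le b\le r_\mu(m)$.
- If $m\ge70m_*$, it is exact unless it sees no key. That event has probability at most $e^{-\lambda m}\le e^{-70g/16}\le4^{-3g}\le4^{-g-2}$.

Since $\varsigma$ takes each sign on half of $[0,1)$, all these alternatives have the same ATE, and
$$\frac14-\tau(P_\omega)=\Big(\frac12-\lambda\Big)\frac{ab}{2(1-a^2)}\ge\frac{ab}5\ge\frac{\rho(70m_*)}{80}\ge\frac{\rho(m_*)}{5600}.\tag{9}$$

**Step 5: Indistinguishability.** Under $Q_\omega$, given $X=x\in[0,1)$, the probabilities of $(A,Y)=(1,1),(1,0),(0,1),(0,0)$ are
$$\frac{1+(a+b)\varsigma(x)}4,\quad\frac{1+(a-b)\varsigma(x)}4,\quad\frac{1-a\varsigma(x)}4,\quad\frac{1-a\varsigma(x)}4.\tag{10}$$
Each averages to $1/4$ over a uniform sign.

Condition on the covariates. If no two lie in the same bin, their signs are independent. The treatments and outcomes then have exactly the same conditional law under $\mathbb E_\omega Q_\omega^n$ as under $P_0^n$. Therefore
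$$\mathrm{TV}(\mathbb E_\omega Q_\omega^n,P_0^n)\le\binom n2\frac1{4M}\le\frac18.$$

We can thus couple $D\sim P_0^n$ with $(\omega,D'',D')$ so that, given $\omega$, we have $D''\sim Q_\omega^n$ and $D'\sim P_\omega^n$, and
$$\Pr(D\ne D'')\le1/8,\qquad\mathbb E\,d_H(D'',D')=n\lambda.$$
Given these variables, couple the outputs on $D$ and $D'$ maximally. By (5),
$$\Pr(D=D''\text{ and the outputs agree})\ge1-\tfrac18-2\varepsilon n\lambda=\tfrac34.\tag{11}$$
Now (8) and (9) give $\mathbb E_{P_0}|\mathrm{CI}|\ge\rho(m_*)/22400$. Together with Step 3, this proves part 1.

**Step 6: Necessity of (3).** Suppose that a private estimator is oracle equivalent. If its outputs on two coupled datasets agree with probability at least $3/4$, then the corresponding oracles must be within $o(n^{-1/2})$ of each other on that event, up to an event of vanishing probability.

First suppose that $\sqrt n\,\varepsilon$ is bounded along a subsequence. Take $h=1/(8n\varepsilon)$, so that $nh\to\infty$ and $\sqrt n\,h$ is bounded away from zero. Couple $P_0^n$ and $P_h^n$ through i.i.d. pairs of records that differ with probability $h$. By (5), the outputs can be made to agree with probability at least $3/4$.

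Since $|\Gamma_{\eta^\circ}|\le2$, the difference of the oracles has mean $h/2$ and variance at most $16h/n=o(h^2)$. It exceeds $h/4$ with probability tending to one, a contradiction. Hence $\sqrt n\,\varepsilon\to\infty$.

Next use the coupling of Step 5. Write $\bar\tau^\circ$ and $\bar\tau^\omega$ for the sample averages of $\Gamma_{\eta^\circ}$ and $\Gamma_{\eta^\omega}$. We have
$$\mathbb E|\bar\tau^\circ(D')-\bar\tau^\circ(D'')|\le4\lambda=o(n^{-1/2}).$$

By (10), the conditional mean of $\Gamma_{\eta^\circ}$ under $P_\omega$ is $b\varsigma(x)/2$ on $[0,1)$. It is $1/2$ at $-1$ and zero at the key. Thus $P_\omega\Gamma_{\eta^\circ}=1/4$.

Given $\omega$, the difference $\bar\tau^\circ(D')-\bar\tau^\omega(D')$ therefore has mean $1/4-\tau(P_\omega)$. By Lemma 4.1, its standard deviation is at most $Cr(m_*)/\sqrt n=o(n^{-1/2})$. On the event in (11), the two oracles consequently satisfy
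$$\bar\tau^\circ(D)-\bar\tau^\omega(D')=\tfrac14-\tau(P_\omega)+o_P(n^{-1/2}).$$
Oracle equivalence forces $1/4-\tau(P_\omega)=o(n^{-1/2})$. By (9), $\sqrt n\,\rho(m_*)\to0$. ∎
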